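# Symmetric Cones and \*-Algebras from Newton's Method for Quadratic Complementarity Equations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A primal-dual interior-point algorithm for linear programming obtains its search direction by linearizing the quadratic equations $x_iy_i=\mu$. In semidefinite programming the corresponding equation $XY=\mu I$ is overdetermined, and three remedies are in use. The first keeps a fixed square subsystem, such as $XY+YX=2\mu I$ [1]. The second lets the subsystem depend on the iterate [12, 13], or solves the whole linearized system by least squares [11]. The third, due to Kojima, Shindoh and Hara [10], keeps every equation and adds skew-symmetric unknowns.

Kojima, Kojima and Hara [9] sought a general setting for such equation-based algorithms, and proved that the third remedy works in every \*-subalgebra of real, complex or quaternion matrices. Later work reached symmetric cones [4, 15] and homogeneous cones [2]. All these results give sufficient conditions. This paper answers the converse questions:

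(a) Over which convex cones does the linearization of quadratic complementarity equations determine a search direction?

(b) Is a \*-algebra necessary for the third remedy, and how many additional unknowns are needed?

For algorithms based on barrier functions, the counterpart of (a) is settled: the self-scaled barriers of [13] exist exactly on symmetric cones [6, 7]. A recent rigidity theorem for hyperbolicity cones is given in [21]. For algorithms based on equations, the closest earlier work counts the bilinear complementarity equations of a cone. Rudolf, Noyan, Papp and Alizadeh [14] showed that cones of nonnegative polynomials have too few, and Gowda and Tao [5] identified the count with the dimension of the automorphism group. Counting does not decide (a), since all homogeneous cones and some other cones [18] have enough equations. We assume no barrier, self-duality or algebraic structure.

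Let $V$ be an $n$-dimensional Euclidean space with inner product $u\bullet v$. Let $K\subset V$ be a proper cone (closed, convex, pointed, with nonempty interior), and let $K^*$ be its dual. The cone is *homogeneous* if its linear automorphisms act transitively on $\operatorname{int}K$. It is *symmetric* if it is also self-dual for some inner product, and *an orthant* if it is linearly isomorphic to $\mathbb R^n_+$. A pair $(x,y)\in K\times K^*$ is *complementary* if $x\bullet y=0$, and *interior* if it lies in $\operatorname{int}K\times\operatorname{int}K^*$.

A subspace $\mathcal F_0\subset V\times V$ is *maximal monotone* if $\dim\mathcal F_0=\dim V$ and $dx\bullet dy\ge0$ for all $(dx,dy)\in\mathcal F_0$. The monotone complementarity problem asks for a complementary pair in a translate of $\mathcal F_0$. A primal-dual pair of conic linear programs is the case $\mathcal F_0=M\times M^\perp$, where $M$ is a subspace of $V$.

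The polynomials of degree at most two that vanish on all complementary pairs are the forms $Ax\bullet y$, where $A$ ranges over the Lie algebra $\mathcal G$ of the automorphism group of $K$ (Lemma 2.1). Given a subspace $\mathcal P\subset\mathcal G$, the homogeneous part of the Newton equation at $(x,y)$ is
$$A\,dx\bullet y+Ax\bullet dy=0\quad\text{for every }A\in\mathcal P. \tag{1}$$
We call an interior pair *$\mathcal P$-regular* if, for every subspace $M$, the only solution of (1) in $M\times M^\perp$ is zero. We call it *regular* if it is $\mathcal G$-regular. A pair that is not regular is an interior feasible solution of some primal-dual pair of conic linear programs at which even all the quadratic equations together leave the direction undetermined.

For example, let $K$ consist of the $3\times3$ positive semidefinite matrices with $X_{12}=0$. This cone is homogeneous of dimension five. Its equations are spanned by the entries $(1,1)$, $(2,2)$, $(3,3)$, $(1,3)$, $(2,3)$ of $XY$. Take $X=I$ and
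$$Y=\begin{pmatrix}10&0&-3\\0&1&0\\-3&0&1\end{pmatrix},\quad dX=\begin{pmatrix}0&0&1\\0&0&0\\1&0&1\end{pmatrix},\quad dY=\begin{pmatrix}3&0&-1\\0&0&0\\-1&0&2\end{pmatrix}.$$
These five entries of $X\,dY+dX\,Y$ vanish and $dX\bullet dY=0$. Hence $(X,Y)$ is not regular.

To formulate (b), define *an extended Newton system* for $K$ to be a Euclidean space $\mathcal T=V\oplus S$ (an orthogonal sum) with a bilinear map $\star:\mathcal T\times\mathcal T\to\mathcal T$ satisfying three conditions.

(i) $x\star y=0$ for every complementary pair $(x,y)$.

(ii) There is a $\tau\in\mathcal T$ such that $\tau\bullet(x\star v)=x\bullet v$ and $\tau\bullet(u\star y)=u\bullet y$ for all $x,y\in V$ and $u,v\in\mathcal T$.

(iii) For every interior pair $(x,y)$, all maximal monotone subspaces $\mathcal F_0\subset V\times V$ and $\tilde{\mathcal F}_0\subset S\times S$, and every $s\in\mathcal T$, the following system has a unique solution:
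$$(dx,dy)\in\mathcal F_0,\quad(\widetilde{dx},\widetilde{dy})\in\tilde{\mathcal F}_0,\quad x\star(dy+\widetilde{dy})+(dx+\widetilde{dx})\star y=s. \tag{2}$$

Condition (ii) says that some combination of the equations is the linearized duality gap. No associativity, unit or involution is required of $\star$. Theorem 4.3 of [9] is condition (iii) for a \*-subalgebra $\mathcal T$ with Hermitian part $V$ and skew part $S$.

Section 2 collects the facts about cones that we use. Sections 3 and 4 answer (a):

- Every $x\in\operatorname{int}K$ belongs to some regular pair if and only if $K$ is homogeneous.
- Every interior pair is regular if and only if $K$ is symmetric.
- One fixed system of $n$ equations is regular at every interior pair if and only if $K$ is an orthant.

Section 5 answers (b):

- $K$ has an extended Newton system if and only if it is symmetric and has no exceptional (octonion) summand.
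- Unless $K$ is an orthant, every extended Newton system maps linearly onto the equation $X\,\Delta Y+\Delta X\,Y=Q$ in a matrix \*-algebra.
- The least possible $\dim\mathcal T$ is determined for every such cone. For the full matrix algebras of order at least two, it is the dimension used in [9]. For the second-order cone in $\mathbb R^{k+1}$, $k\ge2$, it is $2^{k-1}$ if $k\equiv1\pmod4$ and $2^k$ otherwise.

These results concern equations of degree at most two in $(x,y)$. They do not restrict methods that use general barrier gradients, or that first reformulate the problem over another cone.

## 2. Quadratic Complementarity Equations of a Cone.

**Lemma 2.1.** *A polynomial of degree at most two vanishes on all complementary pairs if and only if it equals $Ax\bullet y$ for some $A\in\mathcal G$.*

*Proof:* The set of complementary pairs is invariant under separate positive scalings of $x$ and $y$, so each bihomogeneous part of such a polynomial vanishes on it. The set contains $K\times\{0\}$ and $\{0\}\times K^*$, so only the bilinear part can be nonzero. By [16], $e^{tA}K\subset K$ for all $t\ge0$ if and only if $Ax\bullet y\ge0$ on complementary pairs. Apply this to $A$ and $-A$, as in [5]. ∎

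Following the viewpoint of [17], we give $V\times V$ the symmetric form
$$[(u,v),(u',v')]=u\bullet v'+u'\bullet v, \tag{3}$$
which has signature $(n,n)$.

**Lemma 2.2.** *An interior pair $(x,y)$ is $\mathcal P$-regular if and only if $dx\bullet dy<0$ for every nonzero solution of (1). In that case $\mathcal Px=V$. If moreover $\dim\mathcal P\le n$, then $A^2x\bullet y\ge0$ for every $A\in\mathcal P$.*

*Proof:* Let $N$ be the solution space of (1). A pair $(u,v)$ lies in some $M\times M^\perp$ exactly when $u\bullet v=0$. Hence regularity means that the form (3) is definite on $N$. The sign is negative because $(x,-y)\in N$. If $v\perp\mathcal Px$, then $(0,v)\in N$, so $v=0$. If $\dim\mathcal P\le n$, then $N$ is a negative definite subspace of the largest possible dimension $n$. The vector $(Ax,A^Ty)$ is orthogonal to $N$ for (3), so $Ax\bullet A^Ty\ge0$. ∎

Thus at a regular pair, (1) has no nonzero solution in any monotone subspace.

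We next recall the characteristic function ([3, Chapter I], [20]). The function $F(x)=\log\int_{K^*}\exp(-x\bullet y)\,dy$ has a positive definite Hessian on $\operatorname{int}K$. It satisfies $F(gx)=F(x)-\log|\det g|$ for every automorphism $g$. The map $x\mapsto x^*=-\nabla F(x)$ is a bijection onto $\operatorname{int}K^*$, and $(gx)^*=g^{-T}x^*$. For $A\in\mathcal G$ we have $x^*\bullet Ax=\operatorname{tr}A$, and differentiation gives
$$A^Tx^*=\nabla^2F(x)Ax. \tag{4}$$

A change of inner product on $V$ amounts to a linear substitution in $y$ that preserves the pairing with $x$. It affects neither regularity nor conditions (i)–(iii). We therefore fix $e\in\operatorname{int}K$ and use the *canonical inner product* $\nabla^2F(e)$ in Sections 3, 4 and 5.2. Then $e^*=e$, and
$$A^Te=Ae\quad\text{for every }A\in\mathcal G. \tag{5}$$
The elements of $\mathcal G_e=\{D\in\mathcal G:De=0\}$ are skew-symmetric.

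Suppose now that $K$ is symmetric. We use the following facts from [3]. The space $V$ is a Euclidean Jordan algebra with unit $e$ and product $\circ$, and $K=K^*$ is its cone of squares. The operators $J_uv=u\circ v$ are symmetric, and $J_u$ is nonsingular for $u\in\operatorname{int}K$. The algebra $\mathcal G$ consists of the operators
$$A=J_u+D,\qquad u=Ae,\quad D\in\mathcal G_e, \tag{6}$$
and each $D\in\mathcal G_e$ is a derivation.

Every element of $V$ is a linear combination of the members of a *frame*, that is, of orthogonal primitive idempotents with sum $e$. For an idempotent $c$, put $\bar c=e-c$. The eigenspaces $V_0(c)$, $V_{1/2}(c)$, $V_1(c)$ of $J_c$ decompose $V$, and $V_0(c)$ is the span of $\{y\in K:c\bullet y=0\}$. Since $c\bullet(v\circ v)=J_cv\bullet v$, we have
$$c\bullet(v\circ v)=0\iff v\in V_0(c). \tag{7}$$
We call $c$ *noncentral* if $V_{1/2}(c)\ne\{0\}$. If $K$ is not an orthant, every frame has at least two noncentral members.

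**Lemma 2.3.** *Let $K$ be symmetric and let $c$ be an idempotent. Suppose that $A\in\mathcal G$, $Ac=0$ and $Ae\in V_0(c)$. Then $A$ and $A^T$ preserve the three eigenspaces of $J_c$. If $Ae=\bar c$, both are nonsingular on $V_{1/2}(c)$.*

*Proof:* In (6) we have $u\in V_0(c)$. Hence $J_u$ preserves the three spaces, and $Dc=Ac-u\circ c=0$. So the derivation $D$ commutes with $J_c$. If $u=\bar c$, then $A$ acts on $V_{1/2}(c)$ as $\frac12I+D$, with $D$ skew-symmetric. ∎

## 3. Regular Pairs and Symmetric Cones.

**Theorem 3.1.** *Let $K$ be a proper cone.*

*(A) Every $x\in\operatorname{int}K$ belongs to a regular pair $(x,y)$ if and only if $K$ is homogeneous.*

*(B) Every interior pair is regular if and only if $K$ is symmetric.*

The proof uses Vinberg's normal decomposition [20, Chapter II]. If $K$ is homogeneous, then $\mathcal G$ has a Lie subalgebra $\{A_u:u\in V\}$, with $A_u$ linear in $u$ and $A_ue=u$. There is also an orthogonal decomposition
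$$V=\bigoplus_{1\le i\le j\le r}V_{ij},\qquad V_{ii}=\mathbb Re_i,\qquad e=e_1+\dots+e_r,$$
with the following properties:

- $H_k=A_{e_k}$ acts on $V_{ij}$ as the scalar $(\delta_{ik}+\delta_{jk})/2$;
- $A_be_k=\delta_{ik}b$ for $b\in V_{ij}$ with $i<j$.

*Proof:* (A) Let $G$ be the identity component of the automorphism group. If every $x$ belongs to a regular pair, then $\mathcal Gx=V$ by Lemma 2.2. All $G$-orbits in the connected set $\operatorname{int}K$ are then open, so there is only one.

Conversely, let $K$ be homogeneous, so that $\mathcal Gx=V$, and take $y=x^*$. By (4), the system (1) reads $Ax\bullet(\nabla^2F(x)dx+dy)=0$ for all $A\in\mathcal G$. Hence $dy=-\nabla^2F(x)dx$, and the pair is regular.

(B) Let $K$ be symmetric. The scaling of [13] gives an automorphism $g$ with $g^{-1}x=g^Ty=z\in\operatorname{int}K$. Taking $A=gJ_ag^{-1}$ $(a\in V)$ in (1), we obtain $z\circ(g^{-1}dx+g^Tdy)=0$. Hence $g^Tdy=-g^{-1}dx$, and the pair is regular.

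Conversely, assume that all interior pairs are regular. Then $K$ is homogeneous by (A). We will show that $\mathcal G^T=\mathcal G$. Since $\mathcal G=\mathcal G_e\oplus\{A_u\}$ and the $H_k$ are symmetric, it suffices to prove that
$$V_{ij}^0=\{b\in V_{ij}:A_b^T\in\mathcal G\}$$
equals $V_{ij}$ whenever $i<j$. Suppose instead that some nonzero $b\in V_{ij}$ is orthogonal to $V_{ij}^0$.

Say that an operator $A$ has *weight* $\beta\in\mathbb R^r$ if $H_kA-AH_k=\beta_kA$ for all $k$. The commutators with the $H_k$ are simultaneously diagonalizable and preserve $\mathcal G$. Hence $\mathcal G$ contains the weight components of its elements. Put $\alpha_k=(\delta_{jk}-\delta_{ik})/2$. Comparing eigenvalues gives two rules:

- An operator of weight $\alpha$ maps $e_i$ into $V_{ij}$, maps $V_{ij}$ into $\mathbb Re_j$, and annihilates the other $e_k$.
- An operator of weight $-\alpha$ does the same with $e_i$ and $e_j$ exchanged.

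For $b'\in V_{ij}$, the commutator $H_kA_{b'}-A_{b'}H_k$ lies in Vinberg's subalgebra and sends $e$ to $\alpha_kb'$. So $A_{b'}$ has weight $\alpha$, and $A_{b'}^T$ has weight $-\alpha$.

We claim that
$$Du\bullet u'=0\quad\text{for all }D\in\mathcal G_e\text{ and }u,u'\in E=\operatorname{span}\{e,e_i,e_j,b\}. \tag{8}$$
As $D$ is skew-symmetric and $De=0$, only $De_i\bullet e_j$, $De_i\bullet b$ and $De_j\bullet b$ need checking. Each $e_k$ is the limit of $\exp(t(H_k-I))e$ as $t\to\infty$, so it lies in $K\cap K^*$. Thus $(e_i,e_j)$ is complementary, and $De_i\bullet e_j=0$.

Let $D_{\pm\alpha}\in\mathcal G$ be the components of $D$ of weights $\pm\alpha$, so that $D_{-\alpha}=-D_\alpha^T$. Put $b'=D_\alpha e\in V_{ij}$. The operator $D_\alpha-A_{b'}$ lies in $\mathcal G_e$, so it is skew-symmetric. It also has nonzero weight, so it is nilpotent, and therefore it vanishes. Hence $A_{b'}^T=-D_{-\alpha}\in\mathcal G$, that is, $b'\in V_{ij}^0$. Using (5),
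$$De_i\bullet b=A_{b'}e\bullet b=b'\bullet b=0,\qquad De_j\bullet b=-A_{b'}^Te\bullet b=-b'\bullet b=0.$$
This proves (8).

For $t\in\mathbb R$, put
$$y=\exp(tA_b^T)e=e+tb+\tfrac12t^2A_b^Tb,\qquad u=e_j+b.$$
Here $A_b^Tb\in\mathbb Re_i$, so $y\in E\cap\operatorname{int}K^*$. By (8), the functional $A\mapsto Au\bullet y$ on $\mathcal G$ vanishes on $\mathcal G_e$. It therefore equals $A\mapsto-Ae\bullet v$ for some $v\in V$, and $(u,v)$ is a nonzero solution of (1) at $(e,y)$.

We have $A_uu=e_j+\frac12b+A_bb$, where $A_bb\in\mathbb Re_j$ and $A_bb\bullet e=\|b\|^2$. Therefore
$$u\bullet v=-A_uu\bullet y=-\|e_j\|^2-\Bigl(1+\frac t2\Bigr)\|b\|^2.$$
This vanishes for a suitable $t$, which contradicts regularity.

Thus $\mathcal G^T=\mathcal G$ and $G^T=G$. It follows that $\operatorname{int}K^*=\{g^{-T}e:g\in G\}=Ge=\operatorname{int}K$. ∎

**Remark.** Since the equations are quadratic, (1) holds exactly when every form $Ax\bullet y$ takes the same value at the two points $(x,y)\pm(dx,dy)$. Hence $K$ is symmetric if and only if these forms separate the interior feasible solutions of every monotone problem over $K$. For $K=\mathbb R^n_+$, this is the familiar fact that the products $x_iy_i$ determine an interior feasible solution.

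## 4. Fixed Square Systems of Equations.

The Newton equation of $XY+YX=2\mu I$ can be singular at an interior feasible solution [19]. The next theorem shows that no other fixed square quadratic system avoids this, over any cone other than an orthant.

**Theorem 4.1.** *A proper cone $K$ admits a subspace $\mathcal P\subset\mathcal G$ with $\dim\mathcal P\le n$ for which every interior pair is $\mathcal P$-regular if and only if $K$ is an orthant.*

*Proof:* For $\mathbb R^n_+$, take the forms $x_iy_i$. Conversely, let such a $\mathcal P$ be given. Then $K$ is symmetric by Theorem 3.1. Lemma 2.2 gives $\mathcal Pe=V$, and $A^2K\subset K$ for all $A\in\mathcal P$.

Let $c$ be an idempotent, and choose $A=J_{\bar c}+D\in\mathcal P$. Since $D$ is a derivation, $D\bar c\in V_{1/2}(c)$. The element $A^2e=\bar c+D\bar c$ lies in $K$ and is orthogonal to $c$, so it lies in $V_0(c)$. Hence $D\bar c=0$, which gives $A\bar c=\bar c$ and $Ac=0$.

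Let $h\in V_{1/2}(c)$ and $t\in\mathbb R$. The vector $\bar c+th$ has positive inner product with every nonzero $y\in K$ orthogonal to $c$. By compactness, $\bar c+th+\sigma c\in K$ for large $\sigma$. Applying $A^2$, we find that $\bar c+tA^2h\in K$ for all $t$. As $K$ is pointed, $A^2h=0$, and then $h=0$ by Lemma 2.3. So no idempotent is noncentral, and $K$ is an orthant. ∎

## 5. Characterization of Extended Newton Systems.

### 5.1. Systems Arising from \*-Algebras.

A *representation* of a Euclidean Jordan algebra $V$ is a linear map $\phi$ into a real associative algebra with unit, such that $\phi(e)=I$ and $\phi(x\circ x)=\phi(x)^2$.

We quote the classical description of representations [8]. Each one factors through the universal associative envelope of $V$. This envelope is the direct sum of the envelopes of the simple summands of $V$, which are listed below.

| Simple summand | Envelope | $p$ |
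|---|---|---|
| $\mathbb R$ | $\mathbb R$ | $1$ |
| Hermitian $r\times r$ matrices over $\mathbb K=\mathbb R,\mathbb C,\mathbb H$, $r\ge3$ | $\mathcal M_r(\mathbb K)$ | $r^2\dim_{\mathbb R}\mathbb K$ |
| Second-order cone algebra $\mathbb R^{k+1}$, $k\ge2$, $k\not\equiv1\pmod4$ | Clifford algebra of dimension $2^k$, simple | $2^k$ |
| Second-order cone algebra $\mathbb R^{k+1}$, $k\ge5$, $k\equiv1\pmod4$ | Clifford algebra of dimension $2^k$, with two simple summands of equal dimension | $2^{k-1}$ |
| Hermitian $3\times3$ octonion matrices (exceptional) | $\{0\}$ | – |

Here $p$ is the dimension of a simple summand of the envelope. The algebra generated by any representation is a direct sum of some of these simple summands. It can be realized as a \*-subalgebra of real matrices in which $V$ is represented by symmetric matrices.

If $K$ is symmetric and has no exceptional summand, let $p(K)$ be the sum of the numbers $p$ over the simple summands of $V$. This is the least dimension of an algebra generated by a one-to-one representation.

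The following is the argument of [9, Theorem 4.3], applied to an enveloping algebra as in [15].

**Theorem 5.1.** *A symmetric cone $K$ with no exceptional summand has an extended Newton system with $\dim\mathcal T=p(K)$.*

*Proof:* Realize $V$ by symmetric matrices in a \*-subalgebra $\mathcal T$ of dimension $p(K)$, with the inner product $\operatorname{tr}(U^TW)$. Then $K$ is self-dual and consists of the positive semidefinite matrices in $V$. Let $S=V^\perp$, let $\star$ be matrix multiplication, and let $\tau=I$. Conditions (i) and (ii) hold.

If $X,Y\succ O$ and $XW+UY=O$, then $U\bullet W=-\|X^{1/2}WY^{-1/2}\|^2$. By monotonicity, the square system (2) with $s=0$ has only the zero solution. This gives (iii). ∎

### 5.2. Necessity of the \*-Algebra.

**Theorem 5.2.** *Let $(\mathcal T,\star)$ satisfy conditions (i)–(iii) for a proper cone $K$.*

*(A) $K$ is symmetric, it has no exceptional summand, and $\dim\mathcal T\ge p(K)$.*

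*(B) Suppose that $K$ is not an orthant, and give $V$ the canonical inner product. Then there are a \*-subalgebra $\mathcal A$ of real matrices, a one-to-one representation $\phi$ of $V$ by symmetric matrices generating $\mathcal A$, and a linear map $\pi$ from $\mathcal T$ onto $\mathcal A$, such that $\pi(e\star e)=I$ and*
$$\pi(x\star v)=\phi(x)\,\pi(e\star v),\qquad\pi(u\star y)=\pi(u\star e)\,\phi(y)$$
*for all $x,y\in V$ and $u,v\in\mathcal T$.*

In (B), put $X=\phi(x)$ and $Y=\phi(y)$. Then $\pi(x\star y)=XY$, and $\pi$ carries the equation in (2) to
$$X\bigl(\phi(dy)+\pi(e\star\widetilde{dy})\bigr)+\bigl(\phi(dx)+\pi(\widetilde{dx}\star e)\bigr)Y=\pi(s).$$
If $\dim\mathcal T=p(K)$, then $\pi$ is bijective and the two equations are equivalent.

The proof needs some notation and four lemmas. By (i) and Lemma 2.1, each $w\in\mathcal T$ determines an $A_w\in\mathcal G$ with
$$w\bullet(x\star y)=A_wx\bullet y\qquad(x,y\in V).$$
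Hence a solution of (1) with $\mathcal P=\mathcal G$ satisfies $x\star dy+dx\star y=0$. By (iii), all interior pairs are regular, so $K$ is symmetric by Theorem 3.1. We use its Jordan structure from now on.

For $x,y\in V$, define operators on $\mathcal T$ by $L_xv=x\star v$ and $R_yu=u\star y$. Their transposes have the form
$$L_x^Tw=A_wx+B_wx,\qquad R_y^Tw=A_w^Ty+C_wy,$$
where $B_w,C_w:V\to S$ are linear. To a pair $(x,y)$ we attach the bilinear forms
$$q_V(w,w')=A_wx\bullet A_{w'}^Ty,\qquad q_S(w,w')=B_wx\bullet C_{w'}y,\qquad q_\theta=\theta q_V+(1-\theta)q_S.$$
Call $\theta\in[0,1]$ *admissible* for $(x,y)$ if $q_\theta(w,w)\ge0$ for all $w$.

We will repeatedly use the following fact about a bilinear form $q$:
$$\text{if }q(w',w')\ge0\text{ for all }w',\text{ then }\quad q(w,\cdot)=0\iff q(\cdot,w)=0. \tag{9}$$
Indeed, either condition gives $q(w,w)=0$, so $w$ lies in the kernel of the symmetric part of $q$.

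**Lemma 5.3.** *If $(x,y)$ is interior and $w\ne0$, then $q_V(w,w)>0$ or $q_S(w,w)>0$. In particular, $L_x$ and $R_y$ are nonsingular. Every $(x,y)\in K\times K$ has an admissible $\theta$.*

*Proof:* Suppose that both numbers are nonpositive. Then $(A_wx,A_w^Ty)$ is a nonpositive vector for the form (3) of signature $(n,n)$. Its orthogonal complement therefore contains an $n$-dimensional nonnegative subspace $\mathcal F_0$. In the same way, some maximal monotone $\tilde{\mathcal F}_0\subset S\times S$ is orthogonal to $(B_wx,C_wy)$. For these subspaces, the left side of the equation in (2) is always orthogonal to $w$. This contradicts (iii) with $s=w$.

By continuity, $\max\{q_V(w,w),q_S(w,w)\}\ge0$ for all $(x,y)\in K\times K$ and all $w$. Yuan's lemma [22] states that two real quadratic forms whose maximum is everywhere nonnegative have a positive semidefinite convex combination. ∎

For $y\in\operatorname{int}K$ and $v\in V$, put $\omega_y(v)=R_y^{-T}v$. Thus $w=\omega_y(v)$ is characterized by $A_w^Ty=v$ and $C_wy=0$.

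**Lemma 5.4.** *Let $c$ be an idempotent and let $v\in V$.*

*(a) If $v\in V_0(c)$ and $w=\omega_y(v)$, then $A_wc=0$.*

*(b) If $w=\omega_e(v)$, then $A_w^Tv=v\circ v$. If $w=L_e^{-T}v$, then $A_wv=v\circ v$.*

*(c) $c\star v=0$ if and only if $v\in V_0(c)$.*

*Proof:* (a) For $w=\omega_y(v')$ we have $q_S(w,w)=0$. Lemma 5.3 then gives $A_wx\bullet v'\ge0$ for $x\in\operatorname{int}K$, and hence for $x=c$. So (9) applies to the form $q(v',v'')=A_{\omega_y(v')}c\bullet v''$ on $V$. By Lemma 2.1, $q(\cdot,v)=0$. Therefore $q(v,\cdot)=0$.

(b) By (5) and (6), $A_{\omega_e(v)}=J_v+D_v$ with $D_v\in\mathcal G_e$ linear in $v$. Let $c_1,\dots,c_r$ be a frame whose span contains $v$. Part (a) gives $D_{c_i}c_j=0$ for $i\ne j$. Since $D_{c_i}e=0$, this also holds for $i=j$. Hence $D_vv=0$, which is the first assertion. The reversed product $(u,v)\mapsto v\star u$ also satisfies (i)–(iii). It exchanges $L$ with $R$ and $A_w$ with $A_w^T$, and so yields the second assertion.

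(c) If $c\star v=0$, then (b) gives $0=\omega_e(v)\bullet(c\star v)=c\bullet(v\circ v)$, and (7) applies. The converse follows from (i). ∎

**Lemma 5.5.** *Let $c$ be a noncentral idempotent, and let $y_1=e+h\in\operatorname{int}K$ with $0\ne h\in V_{1/2}(c)$. Put $w_0=\omega_e(\bar c)$ and $w_1=\omega_{y_1}(\bar c)$.*

*(a) $A_{w_0}^Ty\notin V_0(c)$ for every $y$ with a nonzero component in $V_{1/2}(c)$.*

*(b) $A_{w_1}^Te=A_{w_1}e\notin V_0(c)$.*

*Proof:* Both operators annihilate $c$ by Lemma 5.4(a). Since $A_{w_0}e=\bar c$, part (a) follows from Lemma 2.3.

Suppose that $A=A_{w_1}$ has $Ae\in V_0(c)$. Then $A^T$ preserves the eigenspaces of $J_c$. The equation $A^T(e+h)=\bar c$ thus splits into $A^Te=\bar c$ and $A^Th=0$. This contradicts the last assertion of Lemma 2.3. ∎

The next lemma is the source of associativity.

**Lemma 5.6.** *Let $c$ be a noncentral idempotent, and let $Z_c=\ker L_c^T$.*

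*(a) $\omega_y(V_0(c))\subset Z_c$ for every $y\in\operatorname{int}K$.*

*(b) $R_y^TZ_c\subset R_e^TZ_c$ for every $y\in V$.*

*Proof:* Take $y_1,w_0,w_1$ as in Lemma 5.5. All forms below are attached to pairs $(c,y)$.

(a) By continuity, we may assume that $y$ has a nonzero component in $V_{1/2}(c)$. We have $q_V(w_0,\cdot)=0$. If $\theta=1$ were admissible, (9) would give $q_V(\cdot,w_0)=0$, that is, $c\star A_{w_0}^Ty=0$. This contradicts Lemmas 5.4(c) and 5.5(a). Hence some $\theta<1$ is admissible.

Let $w=\omega_y(v)$ with $v\in V_0(c)$. Then $q_\theta(\cdot,w)=0$, so $q_\theta(w,\cdot)=0$. As $R_y^T$ is onto and $\theta<1$, we obtain $B_wc=0$. Together with Lemma 5.4(a), this gives $w\in Z_c$.

(b) We first show that $\theta=0$ is not admissible for $(c,y_1)$. Suppose that it is, and put $w=\omega_{y_1}(c)$. Then $q_S(\cdot,w)=0$, so (9) gives $B_wc=0$. Part (a), applied to $\bar c$, gives $A_w\bar c=0$ and $B_w\bar c=0$. Thus $L_e^Tw=u$, where $u=A_we\in V$.

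Now $A_wu=u\circ u$ by Lemma 5.4(b), and $A_w+A_w^T=2J_u$ by (6). Hence
$$\bar c\bullet(u\circ u)=A_w^T\bar c\bullet u=2(u\circ\bar c)\bullet u=2\,\bar c\bullet(u\circ u).$$
By (7), $u\in V_0(\bar c)$. This contradicts Lemma 5.5(b), applied to $\bar c$.

So neither $0$ nor $1$ is admissible for $(c,y_1)$. The same is true for $(c,y)$ with $y$ in some open ball $\mathcal O\subset\operatorname{int}K$ around $y_1$. For $y\in V$, define linear maps $f(y),g(y):Z_c\to\mathcal T$ by
$$f(y)w=c\star A_w^Ty,\qquad g(y)w=c\star C_wy.$$
Let $y\in\mathcal O$, and let $\theta$ be admissible for $(c,y)$. Every $w\in Z_c$ has $q_\theta(w,\cdot)=0$, and hence $q_\theta(\cdot,w)=0$. This says that
$$g(y)=-\lambda(y)f(y),\qquad\lambda(y)=\theta/(1-\theta)>0. \tag{10}$$

We next show that the multiplier can be taken constant. By (a), $w_0,w_1\in Z_c$. Lemmas 5.4(c) and 5.5 give
$$f(e)w_0=0,\quad f(e)w_1\ne0,\quad f(y_1)w_0\ne0,\quad f(y_1)w_1=0.$$
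So the linear map $f$ has rank at least two, and $f(y)$ is independent of $f(y_1)$ for all $y$ in a dense open subset of $\mathcal O$. For such $y$, compare (10) at $y$, $y_1$ and $(y+y_1)/2$. This gives $\lambda(y)=\lambda(y_1)=:\lambda$. The linear map $g+\lambda f$ vanishes on an open set, so it is zero.

Let $\Theta$ be the operator equal to $\lambda I$ on $V$ and to $I$ on $S$. We have proved that $\Theta R_y^TZ_c\subset\ker L_c$ for all $y\in V$. For $y=e$ this inclusion is an equality, because $\Theta R_e^T$ is nonsingular and $\dim Z_c=\dim\ker L_c$. Assertion (b) follows. ∎

We can now prove Theorem 5.2. If $K$ is an orthant, then $p(K)=n$ and nothing remains to be shown. Assume that it is not. Define
$$P_x=L_e^{-T}L_x^T,\qquad Q_y=R_e^{-T}R_y^T.$$
Then $P_e=Q_e=I$, and
$$P_xw\bullet(e\star v)=w\bullet(x\star v),\qquad Q_yw\bullet(u\star e)=w\bullet(u\star y). \tag{11}$$
Condition (ii) gives $R_y^T\tau=y$, so that $Q_y\tau=\omega_e(y)$ and $\tau=\omega_e(e)$.

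*Step 1: identities at $\tau$.* Let $c_1,\dots,c_r$ be a frame, and let $i\ne j$. We claim that $P_{c_i}\omega_e(c_j)=0$. If $c_i$ is noncentral, this is Lemma 5.6(a). Otherwise, choose a noncentral $c_k$ with $k\ne j$, apply that lemma to $c_i+c_k$ and to $c_k$, and subtract.

Since $\sum_iP_{c_i}=I$, we also have $P_{c_j}\omega_e(c_j)=\omega_e(c_j)$. Expanding $x$ in a frame, we obtain
$$P_x\tau=Q_x\tau,\qquad P_x^2\tau=P_{x\circ x}\tau\qquad(x\in V). \tag{12}$$

*Step 2: a representation of $V$.* Let $U$ be the smallest subspace that contains $\tau$ and is invariant under all $Q_y$. Let $c$ be a noncentral idempotent. By Lemma 5.6, the spaces $Z_c$ and $Z_{\bar c}$ are invariant under all $Q_y$, and their sum contains $\tau=\omega_e(\bar c)+\omega_e(c)$. Hence $U\subset Z_c+Z_{\bar c}$.

The operator $P_c$ is zero on $Z_c$ and the identity on $Z_{\bar c}$, so $P_cQ_yw=Q_yP_cw$ for $w\in U$. The noncentral idempotents span $V$, by the subtraction used in Step 1. Therefore
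$$P_xQ_yw=Q_yP_xw\qquad(x,y\in V,\ w\in U).$$

If $Q$ is a product of operators $Q_y$, then $P_xQ\tau=QP_x\tau=QQ_x\tau$. This shows that $U$ is invariant under the $P_x$. By induction on the length of $Q$, it also shows that $U=\mathcal B\tau$, where $\mathcal B$ is the algebra generated by the restrictions $P_x|_U$.

If $P\in\mathcal B$ and $P\tau=0$, then $PQ\tau=QP\tau=0$ for every product $Q$, so $P=0$. Hence $P\mapsto P\tau$ is a bijection from $\mathcal B$ onto $U$. By (12), $x\mapsto P_x|_U$ is a representation of $V$.

*Step 3: a trace on $\mathcal B$.* Put $t(P)=P\tau\bullet(e\star e)$. Equation (5), applied to every $A_w$, gives $x\star e=e\star x$. By (11) and (12),
$$t(P_xP)=P\tau\bullet(x\star e)=Q_xP\tau\bullet(e\star e)=t(PP_x).$$
So the form $t(PP')$ on $\mathcal B$ is symmetric, and its kernel $\mathcal I$ is a two-sided ideal. Moreover,
$$t(P_xP_y)=Q_y\tau\bullet(x\star e)=\tau\bullet(x\star y)=x\bullet y. \tag{13}$$

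By Section 5.1, $\mathcal B$ is a direct sum of simple algebras, so $\mathcal B=\mathcal A\oplus\mathcal I$ for an ideal $\mathcal A$. Let $\phi(x)$ be the component of $P_x|_U$ in $\mathcal A$. Then $\phi$ is a representation that generates $\mathcal A$, and it is one-to-one by (13). Thus $V$ has no exceptional summand, and
$$p(K)\le\dim\mathcal A\le\dim U\le\dim\mathcal T.$$
This proves (A).

*Step 4: the map $\pi$.* Realize $\mathcal A$ as a \*-subalgebra of real matrices with $\phi(x)^*=\phi(x)$. The form $t(PP')$ is nondegenerate on $\mathcal A$, so we may define $\pi(s)\in\mathcal A$ by
$$t\bigl(P\,\pi(s)^*\bigr)=P\tau\bullet s\quad\text{for every }P\in\mathcal A.$$
Clearly $\pi(e\star e)=I$. The map $\pi$ is onto because $P\mapsto P\tau$ is one-to-one. For $P\in\mathcal A$, equations (11) and (12) give
$$t\bigl(P\,\pi(x\star v)^*\bigr)=\phi(x)P\tau\bullet(e\star v)=t\bigl(P\,\pi(e\star v)^*\phi(x)\bigr),$$
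$$t\bigl(P\,\pi(u\star y)^*\bigr)=P\phi(y)\tau\bullet(u\star e)=t\bigl(P\,\phi(y)\,\pi(u\star e)^*\bigr).$$
Using nondegeneracy and taking adjoints, we obtain the two identities in (B). Theorem 5.2 is proved. ∎
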